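# The Minimax Loss of Prior-guided Black-box Gradient Estimation without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Dong, Pang, Su and Zhu computed the loss of the random gradient-free estimator for a differentiable objective and a vanishing query radius. They minimized it over a one-parameter family of distributions biased towards a transfer gradient. We remove both assumptions and minimize over all estimators, including adaptive and nonlinear ones. The target is the gradient averaged over a ball of arbitrary radius. Its norm and its cosine with the prior lie in fixed, known compact intervals of $(0,\infty)$ and $(0,1)$. The variance of the gradient on the ball is at most a known multiple $r$ of the loss of the prior.

We prove that $q\le D$ queries in dimension $D$ remove, in the minimax sense, a fraction $(1+o(1))\,q/(DV(r))$ of that loss as $q\to\infty$. The constant $V(r)$ is characterized variationally for every $r$. We evaluate it in closed form for $r\le19$ and $r=20$, and within a factor $9/8$ otherwise. As $r$ grows, the optimal design changes from orthogonal directions to a mixture with one fifth of the queries in antithetic pairs, and then to chains of directions at obtuse angles. Every estimator that uses only antithetic pairs is asymptotically suboptimal by a factor of at least $5/3$.

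## 1 Introduction

A score-based black-box attack estimates the gradient of a loss function $f$ from its values, often with help from the normalized gradient $v$ of a surrogate model. Cheng et al. [1] posed the choice of estimator as the minimization of a scale-invariant squared loss. Their main theorem computes this loss for the random gradient-free (RGF) estimator with i.i.d. directions, and their prior-guided method (P-RGF) follows by tuning one coefficient. Later work [3, 4] obtained a smaller loss by projecting the gradient onto the span of $v$ and random orthogonal directions.

These results assume that $f$ is differentiable and that the query radius $\sigma$ tends to zero, so each query is a linear measurement of the gradient. However, networks with ReLU units have kinks, and defended models can have uninformative local gradients [7]. The relevant target is then a smoothed gradient, and the nonlinear part of $f$ enters every answer. As shown in Sec. 4, a single kink can make the projection estimator worse than using no queries.

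In this paper, we solve the estimation problem of [1] asymptotically without these two assumptions.

- Theorem 1 gives the exact loss at every radius for rotation-invariant, arbitrarily dependent directions. It needs only a continuous $f$ with a square-integrable weak gradient.
- Theorem 2 determines the minimax improvement over the prior, with its sharp leading constant, as $q\to\infty$ with $q\le D$. It applies to the class of bounded relative gradient variance defined in Sec. 3.1. Non-adaptive queries attain the constant, and adaptive ones cannot improve it.
- Theorem 3 evaluates the constant and gives optimal designs for $r\le19$ and $r=20$. For the remaining $r$, it gives explicit bounds that differ by a factor below $9/8$.

## 2 Background

### 2.1 Adversarial setup

An attack maximizes a loss $f:\mathbb R^D\to\mathbb R$ near an input, usually by projected ascent along a normalized gradient estimate. We study one estimation step, at a point $x$. Throughout, $D\ge3$, norms are Euclidean, $\|v\|=1$ and $\Pi=\mathbf I-vv^\top$.

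### 2.2 Black-box attacks with a transfer-based prior

The RGF estimator is $\hat g=\frac1q\sum_i\frac{f(x+\sigma u_i)-f(x)}{\sigma}u_i$, with i.i.d. unit vectors $u_i$. Let $\mathbf C=\mathbb E[u_iu_i^\top]$. If $f$ is differentiable at $x$ with gradient $g$, Theorem 1 of [1] states that

$$\lim_{\sigma\to0}\min_{b\ge0}\mathbb E\|g-b\hat g\|^2=\|g\|^2-\frac{(g^\top\mathbf Cg)^2}{(1-\frac1q)g^\top\mathbf C^2g+\frac1q g^\top\mathbf Cg}.\tag{1}$$

P-RGF optimizes the eigenvalue of $\mathbf C$ along $v$. An averaging variant is studied in [1, 2], and a related search distribution in [5].

Let $\alpha$ be the cosine between $v$ and $g$. The projection estimator of Meier et al. [3] and Cheng, Wu and Zhu [4] uses $q$ orthonormal directions, one of which is $v$. Its limiting loss is

$$(1-\alpha^2)\|g\|^2\Big(1-\frac{q-1}{D-1}\Big).\tag{2}$$

Ryabchenko, Qian and Mou [6] use the prior as a control variate, as we do. Their error bound allows a positive radius but requires a Lipschitz gradient.

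### 2.3 Estimation of smoothed gradients

Estimating the gradient of a ball average from values on the sphere goes back at least to [8]. Second-moment bounds of the optimal order in $D$ are known for Lipschitz functions and central differences [9], also with orthogonal directions [10]. Antithetic pairs are standard in attacks [11]. For smooth functions, orthogonal frames [12] and spherical designs [13] have been analyzed.

The closest precedent for our design problem is Rowland et al. [14], who optimize couplings of Monte Carlo samples for a given Gaussian process prior. Here the kernel is chosen by an adversary, and the competing estimators are unrestricted. To our knowledge, the resulting constant and its transitions are new.

Our proofs borrow several classical ideas:

- a Gaussian least favorable prior for a quadratic constraint [15];
- the reduction of adaptive to fixed queries under a Gaussian measure [16];
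- the rank–trace argument behind Welch's bound [17];
- Tsirelson's representation of inner products by anticommuting matrices [18].

## 3 Methodology

We first extend the framework of [1] to a positive radius. We then derive the loss formula and the algorithm, prove optimality, and solve for the design.

### 3.1 Gradient estimation framework

Fix any $\sigma>0$. Let $f$ be continuous on $\mathbb R^D$, with a square-integrable weak gradient on the ball of radius $\sigma$ around $x$. Every locally Lipschitz function qualifies. For $\omega$ uniform in the unit ball, define

$$g=\mathbb E\,\nabla f(x+\sigma\omega),\qquad \rho^2=\mathbb E\|\nabla f(x+\sigma\omega)-g\|^2 .$$

Thus $g$ is the gradient of the ball average of $f$, and $\rho^2$ is the variance of the gradient on the ball. If $f$ is $\Lambda$-Lipschitz, then $\rho^2\le\Lambda^2-\|g\|^2$. If $f$ is continuously differentiable, then $g\to\nabla f(x)$ and $\rho\to0$ as $\sigma\to0$.

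We use the loss of [1],

$$L(\hat g)=\min_{b\ge0}\mathbb E\|g-b\hat g\|^2=\|g\|^2-\frac{(\mathbb E\,g^\top\hat g)_+^2}{\mathbb E\|\hat g\|^2},\tag{3}$$

where the fraction is read as zero if its denominator is $0$ or $\infty$. Put

$$a=v^\top g,\qquad \alpha=a/\|g\|,\qquad s=\|\Pi g\|^2=(1-\alpha^2)\|g\|^2 .$$

For $\alpha\ge0$, the prior itself has loss $L(v)=s$. The *gain* $\Gamma(\hat g,f)=1-L(\hat g)/s$ is the fraction of this loss that the queries remove.

Fix arbitrary constants $0<\alpha_1<\alpha_2<1$ and $0<\gamma_1<\gamma_2$. For $r\ge0$, let

$$\mathcal F(r)=\{f:\ \alpha_1\le\alpha\le\alpha_2,\quad \gamma_1\le\|g\|\le\gamma_2,\quad \rho^2\le rs\}.$$

A *$q$-query estimator* is a measurable randomized procedure that evaluates $f$ at $q$ adaptively chosen points of $\mathbb R^D$ and returns a vector. It knows $x,\sigma,v$ and the parameters of the class. Our objective is

$$\Gamma^*(r,q,D)=\sup_{\hat g}\ \inf_{f\in\mathcal F(r)}\Gamma(\hat g,f).$$

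The class parameters stay fixed in all limits. Error terms are uniform in $x,\sigma,v$ and $f\in\mathcal F(r)$.

### 3.2 Prior-guided estimation with coupled directions

Given a reference vector $p\in\mathbb R^D$ and a baseline $\mu\in\mathbb R$, consider

$$Z=\sum_{i=1}^n\Big(\frac{f(x+\sigma u_i)-\mu}{\sigma}-p^\top u_i\Big)w_i,\qquad \|u_i\|=1,\quad\sum_{i=1}^n w_i^\top u_i=n.\tag{4}$$

On the unit sphere, let $F(u)=\sqrt D\,\big[(f(x+\sigma u)-\mu)/\sigma-p^\top u\big]$. Let $e_k$ be the mean square of its spherical harmonic component of degree $k$. Let $P_k$ be the Gegenbauer polynomial of this sphere, normalized by $P_k(1)=1$, and set $\kappa=\sum_{k\ge0}e_kP_k$.

**Theorem 1.** (Proof in Appendix A.1) *Let $\bar f$ be the mean of $f$ on the sphere of radius $\sigma$ around $x$. Then*

$$e_0=D(\bar f-\mu)^2/\sigma^2,\qquad e_1=\|g-p\|^2,\qquad\sum_{k\ge2}ke_k\le\rho^2.\tag{5}$$

*Suppose the $w_i$ are bounded and the joint law of $(u_i,w_i)_{i\le n}$ is invariant under simultaneous orthogonal transformations. Then*

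$$\mathbb EZ=\frac nD(g-p),\qquad \mathbb E\|Z\|^2=\frac1D\sum_{i,j}\mathbb E\big[w_i^\top w_j\,\kappa(u_i^\top u_j)\big].\tag{6}$$

*In particular, if $p=0$ and $g\ne0$,*

$$L(Z)=\|g\|^2-\frac{n^2\|g\|^4}{D\sum_{i,j}\mathbb E[w_i^\top w_j\,\kappa(u_i^\top u_j)]}.$$

**Remark.** For i.i.d. uniform $u_i=w_i$, the loss becomes

$$\|g\|^2-\frac{n\|g\|^4}{D\kappa(1)+(n-1)\|g\|^2}.$$

If $f$ is differentiable at $x$ and $\mu=f(x)$, then $F(u)\to\sqrt D\,\nabla f(x)^\top u$ uniformly as $\sigma\to0$. This recovers Eq. (1) for $\mathbf C=\mathbf I/D$. Other choices of $\mathbf C$ are not covered by Theorem 1, but they are among the competitors in Theorem 2.

In high dimension $P_k(t)$ approaches $t^k$, which motivates the following definition. A *design* $\mathcal D$ of size $n$ consists of unit vectors $u_1,\dots,u_n\in\mathbb R^n$ and vectors $w_1,\dots,w_n\in\mathbb R^n$ with $\sum_iw_i^\top u_i=n$. Its moments are

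$$m_k=\frac1n\sum_{i,j}w_i^\top w_j\,(u_i^\top u_j)^k=\frac1n\Big\|\sum_iw_i\otimes u_i^{\otimes k}\Big\|^2 .\tag{7}$$

Its cost, and the optimal cost over designs of all sizes, are

$$U(\mathcal D,r)=m_1+r\sup_{k\ge2}\frac{m_k}{k},\qquad V(r)=\inf_{\mathcal D}U(\mathcal D,r).\tag{8}$$

Appendix A.4 shows that $U\ge m_1\ge1$.

Without linearity, one finite difference no longer determines $a=v^\top g$. We estimate it from random chords of the ball. Draw $\omega$ uniformly from the unit ball, put $\delta=\sqrt{1-\|\Pi\omega\|^2}$, and compute

$$\eta=\frac{f(x+\sigma(\Pi\omega+\delta v))-f(x+\sigma(\Pi\omega-\delta v))}{2\sigma\delta}.\tag{9}$$

This has mean $a$ and variance at most $\rho^2$ (Appendix A.2). Algorithm 1 combines these ingredients. All of its query points can be drawn before any answer is seen.

**Algorithm 1** Prior-guided estimation with a design

*Input:* a design $\mathcal D$ of size $n_0$ and cost $U=U(\mathcal D,r)$; a budget $q\le D$ with $q-3\lfloor\sqrt q\rfloor\ge n_0$.

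1. Set $h=\lfloor\sqrt q\rfloor$, $J=\lfloor(q-3h)/n_0\rfloor$ and $n=Jn_0$.
2. Average $h$ independent copies of Eq. (9). Let $\hat a$ be the maximum of this average and $\alpha_1\gamma_1$.
3. Let $\hat\mu$ be the average of $f$ at $h$ independent uniform points of the sphere of radius $\sigma$ around $x$.
4. Place $J$ copies of $\mathcal D$ in mutually orthogonal subspaces of $\mathbb R^D$. Apply one independent Haar-random orthogonal matrix to all of them.
5. Compute $Z$ by Eq. (4) with $p=\hat av$ and $\mu=\hat\mu$.
6. Return $\hat g=v+\Pi Z/(U\hat a)$.

### 3.3 Optimality among all estimators

**Theorem 2.** (Proof in Appendices A.2 and A.3) *Fix $r\ge0$. As $q\to\infty$, uniformly in $D\ge q$,*

$$\Gamma^*(r,q,D)=(1+o(1))\,\frac{q}{D\,V(r)} .$$

*More precisely:*

*(a) For each fixed design $\mathcal D$, Algorithm 1 has gain at least $(1-o(1))\,q/(D\,U(\mathcal D,r))$ on all of $\mathcal F(r)$.*

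*(b) Every $q$-query estimator has worst-case gain at most $(1+o(1))\,q/(DV(r))$ on $\mathcal F(r)$.*

*(c) If its queries consist of $q/2$ adaptively chosen antithetic pairs $x\pm y$, its worst-case gain is at most $(1+o(1))\,q/\big(D(2+2r/3)\big)$.*

*Parts (b) and (c) need only $D\to\infty$ and are uniform in $q\ge1$.*

In terms of the loss, the optimal guarantee is

$$L(\hat g)\le(1-\alpha^2)\|g\|^2\Big(1-\frac{(1-o(1))\,q}{D\,V(r)}\Big).$$

At $r=0$ its gain agrees to first order with that of Eq. (2). For $r>0$, the factor $V(r)$ is the price in queries of the nonlinearity of $f$.

### 3.4 Solving for the optimal design

Define

$$V_0(r)=\begin{cases}1+\dfrac r2&\text{if }0\le r\le2,\\[2mm]\dfrac{6+2r}{5}&\text{if }2\le r\le7,\\[2mm]\dfrac{(1+\sqrt{4+3r})^2}{9}&\text{if }r\ge7.\end{cases}$$

**Theorem 3.** (Proof in Appendix A.4) *For $0\le r\le19$ and for $r=20$, we have $V(r)=V_0(r)$. For every $r>19$,*

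$$V_0(r)\le V(r)\le\frac{12+3r}{8}<\frac98V_0(r).$$

*Moreover, $V(r)\le(6+2r)/5$ for all $r\ge0$.*

The optimal designs have $w_i=u_i$, and their directions are orthogonal except as follows.

- For $r\le2$, there are no exceptions.
- For $2\le r\le7$, two directions out of every ten form an antithetic pair.
- For $7\le r\le19$, put $z=(\sqrt{4+3r}-2)/3$. Some directions form chains of at most eleven vectors, in which neighbors have inner product $-1/z$. The mean number of neighbors per direction is taken arbitrarily close to $z^4/(3z+2)$.
- For $r=20$, the directions form coplanar triples at angles of $120^\circ$.

**Remark.** Since $(6+2r)/5=\frac35(2+2r/3)$, antithetic estimators achieve asymptotically at most $3/5$ of the minimax gain, for every $r$.

## 4 Comparison with previous estimators

The comparisons in this section are analytical.

First, consider P-RGF. Its optimal coefficient returns $v$ whenever $\alpha^2\ge(2q-1)/(D+2q-2)$ [1]. For fixed $\alpha>0$ and $q=o(D)$, its gain is therefore eventually zero, even for linear $f$.

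Second, consider the projection estimator computed with forward differences, and take $f(x+y)=g^\top y+\rho\|y\|$ with $a,\rho>0$. At every radius, this function has smoothed gradient $g$ and gradient variance $\rho^2$. Each difference quotient equals $g^\top u+\rho$. Hence $\mathbb E\,g^\top\hat g\le\|g\|^2+a\rho$ and $\mathbb E\|\hat g\|^2\ge q\rho^2$, and Eq. (3) gives

$$L(\hat g)\ge\|g\|^2-\frac{(\|g\|^2+a\rho)^2}{q\rho^2}.$$

For large $q$ this exceeds $L(v)$, so the gain is negative.

Finally, the table lists the constant $U$ in the gain $q/(DU)$ that Algorithm 1 guarantees with different designs. Smaller values are better.

| Design | $r=0$ | $r=2$ | $r=7$ | $r=15$ | $r=20$ |
|---|---|---|---|---|---|
| Orthogonal antithetic pairs, $2+2r/3$ | 2 | 10/3 | 20/3 | 12 | 46/3 |
| Orthogonal directions, $1+r/2$ | 1 | 2 | 9/2 | 17/2 | 11 |
| Optimal, $V(r)$ | **1** | **2** | **4** | **64/9** | **9** |

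## 5 Conclusion

We determined the asymptotic minimax gain of prior-guided gradient estimation on $\mathcal F(r)$ for $q\le D$, at any radius and without differentiability. We did not find a closed form for $V(r)$ when $19<r<20$ or $r>20$, where it is given by Eq. (8) and bounded by Theorem 3. Sharp constants for $q>D$ and adaptation to an unknown $r$ are also left open.

## A Proofs

We use the following standard facts [19, 20]. Let $(Y_{kl})_{l\le N_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, for the uniform probability measure.

- **(H1)** $\sum_lY_{kl}(u)Y_{kl}(u')=N_kP_k(u^\top u')$, and $N_k\ge D$ for $k\ge1$. Each $Y_{kl}$ is an eigenfunction of the spherical Laplacian with eigenvalue $-k(k+D-2)$.
- **(H2)** $P_0=1$, $P_1(t)=t$, $|P_k|\le1$ on $[-1,1]$, and $P_k'(1)=k(k+D-2)/(D-1)$. The recurrence $(k+D-2)P_{k+1}=(2k+D-2)tP_k-kP_{k-1}$ shows that $P_k(t)\to t^k$ as $D\to\infty$.
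- **(H3)** If $R$ is Haar-orthogonal and the components of $F$ have mean squares $e_k$, then $\mathbb E[F(Ru)F(Ru')]=\sum_ke_kP_k(u^\top u')$.
- **(H4)** Each power $t^j$ is a convex combination of $P_0,\dots,P_j$.

### A.1 Proof of Theorem 1

The formula for $F$ also defines it on the unit ball, where $\nabla F(\omega)=\sqrt D(\nabla f(x+\sigma\omega)-p)$. Let $u$ be uniform on the sphere. For a homogeneous harmonic polynomial $H$ of degree $k$, Green's identity gives

$$\mathbb E[\nabla F(\omega)^\top\nabla H(\omega)]=Dk\,\mathbb E[F(u)H(u)].\tag{10}$$

Taking $H$ linear yields $\mathbb E[F(u)u]=(g-p)/\sqrt D$. So the degree-one component of $F$ is $\sqrt D(g-p)^\top u$, and $e_1=\|g-p\|^2$. The value of $e_0$ is immediate.

Extend each component $F_k$ as a homogeneous harmonic polynomial. Eq. (10), with $F_j$ in place of $F$, shows that the $\nabla F_k$ are orthogonal on the ball with mean squares $Dke_k$. Applied to $F$, it gives $\mathbb E[\nabla F^\top\nabla F_k]=Dke_k$. Bessel's inequality therefore yields

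$$\sum_{k\ge1}Dke_k\le\mathbb E\|\nabla F\|^2=D(\|g-p\|^2+\rho^2),$$

which completes Eq. (5).

By invariance, $Z$ has the law of $D^{-1/2}\sum_iF(Ru_i)Rw_i$ with an independent Haar matrix $R$. Condition on all $u_i,w_i$. Since $\mathbb E[Rw_i\mid Ru_i]=(w_i^\top u_i)Ru_i$, the $i$-th term has mean $(w_i^\top u_i)(g-p)/D$. Summing gives $\mathbb EZ$. Expanding $\|Z\|^2$ and using (H3) gives the second moment. Eq. (3) then gives the loss. ∎

### A.2 Proof of Theorem 2(a)

The algorithm makes $3h+n\le q$ queries, and $n/q\to1$. Step 4 is possible because $n\le D$.

**Auxiliary estimates.** The function $f$ is absolutely continuous on almost every chord parallel to $v$. Hence $\eta=\mathbb E[v^\top\nabla f(x+\sigma\omega)\mid\Pi\omega]$, which has mean $a$ and variance at most $\rho^2$. Because $a\ge\alpha_1\gamma_1$, the truncation in Step 2 cannot increase the error. Thus $\mathbb E(\hat a-a)^2\le\rho^2/h=O(1/h)$.

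Put $\theta=a/\hat a$. Then

$$0<\theta\le\frac{\gamma_2}{\alpha_1\gamma_1},\qquad \mathbb E(1-\theta)^2=O(1/h).$$

By Eq. (5) with $p=0$, the variance of $f$ on the sphere is at most $\sigma^2(\|g\|^2+\rho^2/2)/D$. With $\mu=\hat\mu$, we therefore have $\mathbb Ee_0=O(1/h)$.

**Moments of $Z$.** Let $m_k^{(D)}=n_0^{-1}\sum_{i,j\le n_0}w_i^\top w_jP_k(u_i^\top u_j)$ for the design $\mathcal D$. Both $|m_k^{(D)}|$ and $m_k$ are bounded by a constant $C$ that depends only on $\mathcal D$. By (H2), $m_1^{(D)}=m_1$, and $m_k^{(D)}\to m_k$ for each $k$. Consequently $\sup_{k\ge2}|m_k^{(D)}-m_k|/k\to0$.

Condition on $\hat a$ and $\hat\mu$. Then $e_1=s+(\hat a-a)^2$. Pairs from different copies contribute nothing to Eq. (6), since $w_i^\top w_j=0$ for them. Theorem 1 and $\rho^2\le rs$ give $\mathbb E[\Pi Z\mid\hat a,\hat\mu]=\frac nD\Pi g$ and

$$\mathbb E[\|Z\|^2\mid\hat a,\hat\mu]=\frac nD\sum_{k\ge0}m_k^{(D)}e_k\le\frac nD\Big[(U+o(1))s+Ce_0+C(\hat a-a)^2\Big].$$

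**The loss.** Choose $b=a$ in Eq. (3). Since $s\ge(1-\alpha_2^2)\gamma_1^2$ and $\theta$ is bounded,

$$L(\hat g)\le\mathbb E\Big\|\Pi g-\frac\theta U\Pi Z\Big\|^2\le s-\frac{ns}{DU}\Big(\mathbb E[2\theta-\theta^2]-o(1)\Big).$$

Finally, $\mathbb E[2\theta-\theta^2]=1-\mathbb E(1-\theta)^2\to1$. ∎

### A.3 Proof of Theorem 2(b) and (c)

Let $\mathcal B=\{(\beta_k)_{k\ge2}:\beta_k\ge0,\ \sum_kk\beta_k\le r\}$ and $\Phi(m,\beta)=m_1+\sum_{k\ge2}\beta_km_k$.

**Lemma 1.** *There is $\beta\in\mathcal B$ such that $\Phi(m,\beta)\ge V(r)$ for the moments $m$ of every design.*

*Proof.* Let $\mathcal M\subset\ell^\infty$ be the convex hull of all moment sequences. An orthogonal union of designs has as its moments the average of their moments, weighted by size. Thus every rational convex combination is realized by a design, and designs are dense in $\mathcal M$.

The map $m\mapsto\sup_{\beta\in\mathcal B}\Phi(m,\beta)$ is the cost in Eq. (8) and is continuous. Its infimum over $\mathcal M$ is therefore $V(r)$.

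The set $\mathcal B$ is convex and compact in the product topology. The function $\Phi$ is affine and continuous in each argument. Continuity in $\beta$ holds because the terms with $k>k_0$ sum to at most $r\|m\|_\infty/k_0$. Sion's theorem [21] allows the exchange of sup and inf for such a function on two convex sets, one of which is compact. Hence $\sup_\beta\inf_m\Phi=V(r)$. The supremum is attained because $\inf_m\Phi$ is upper semicontinuous. ∎

**Lemma 2.** *Let $\beta\in\mathcal B$ and $W>0$ satisfy $\Phi(m,\beta)\ge W$ for every design. As $D\to\infty$, every $q$-query estimator has worst-case gain at most $(1+o(1))\,q/(DW)$ on $\mathcal F(r)$, uniformly in $q\ge1$. If $\beta_k=0$ for all even $k$, the same bound holds for estimators that query $q$ antithetic pairs.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and set

$$K(t)=t+(1-2\varepsilon)\sum_{k\ge2}\beta_kt^k,\qquad W_\varepsilon=(1-2\varepsilon)W.$$

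For any unit vectors $u_1,\dots,u_q\in\mathbb R^D$ and any $w_1,\dots,w_q\in\mathbb R^D$,

$$\sum_{i,j}w_i^\top w_j\,K(u_i^\top u_j)\ge\frac{W_\varepsilon}{q}\Big(\sum_iw_i^\top u_i\Big)^2.\tag{11}$$

To see this, project the $w_i$ onto the span of the $u_i$. This preserves the right side. By the tensor form in Eq. (7), the left side is nonnegative and does not increase. If the right side is nonzero, rescaling the $w_i$ now produces a design, and the hypothesis applies.

**Step 1: a random objective.** By (H4), $K=\sum_k\lambda_kP_k$ with $\lambda_k\ge0$. Rearranging nonnegative sums gives

$$\sum_k\lambda_k=K(1)\le K'(1)=\sum_k\lambda_kP_k'(1)\le1+(1-2\varepsilon)r.$$

If $t$ is one coordinate of a uniform unit vector, then $\lambda_1=D\,\mathbb E[tK(t)]$ and $\mathbb Et^4=3/(D(D+2))$. Since odd moments of $t$ vanish and $\sum_{k\ge3}\beta_k\le r/3$, we get $1\le\lambda_1\le1+r/D$.

Let $G=\sum_{k,l}\sqrt{\lambda_k/N_k}\,X_{kl}Y_{kl}$, with independent standard Gaussians $X_{kl}$. By (H1), its covariance is $K(u^\top u')$. Since $\mathbb E(G(u)-G(u'))^2\le K'(1)\|u-u'\|^2$, Kolmogorov's criterion provides a continuous version.

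Choose $a_*,s_*>0$ with $\sqrt{a_*^2+s_*}\in(\gamma_1,\gamma_2)$ and $a_*/\sqrt{a_*^2+s_*}\in(\alpha_1,\alpha_2)$. Define $f(x)=0$ and

$$f(x+y)=a_*v^\top y+\sqrt{s_*/D}\;\|y\|\,G(y/\|y\|)\qquad(y\ne0).$$

**Step 2: membership in the class.** Write $u=y/\|y\|$. The gradient of $\|y\|Y_{kl}(u)$ is $Y_{kl}(u)u$ plus the spherical gradient of $Y_{kl}$. By (H1), these gradients are orthogonal on the ball, with mean squares $1+k(k+D-2)$. As $\sum_k\lambda_k(1+k(k+D-2))<\infty$, the series converges almost surely in the Sobolev space $H^1$ of the ball.

The terms with $k=1$ are linear. The gradients of the other terms are orthogonal to all constant vectors, so they have mean zero. Thus

$$g=a_*v+\zeta,\qquad \zeta\sim N(0,\tau\mathbf I),\qquad\tau=\frac{\lambda_1s_*}{D},\qquad \mathbb E[\zeta G(u)]=\sqrt{\lambda_1\tau}\,u,$$

and

$$\frac{\rho^2}{s_*}=\sum_{k\ne1}\sum_lc_kX_{kl}^2,\qquad c_k=\frac{(1+k(k+D-2))\lambda_k}{DN_k}.$$

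By (H2),

$$\sum_{k\ne1}N_kc_k=\frac{K(1)-\lambda_1+(D-1)(K'(1)-\lambda_1)}{D}\le(1-2\varepsilon)r.$$

Each $c_k$ with $k\ne1$ is at most $r/D$. For $k\ge2$ this follows from $N_k\ge D$, and for $k=0$ from $\lambda_0\le r$.

The Laurent–Massart inequality [22] states that a sum $\sum_jc_jX_j^2$ with $c_j\ge0$ exceeds its mean by more than $2\sqrt{\xi\sum_jc_j^2}+2\xi\max_jc_j$ with probability at most $e^{-\xi}$. It extends to summable weights by monotone convergence. Taking $\xi=\varepsilon^2D/16$ shows that $\rho^2\le(1-\varepsilon)rs_*$ with probability at least $1-e^{-\xi}$.

Also $s\sim\tau\chi^2_{D-1}$ and $a\sim N(a_*,\tau)$, so they concentrate exponentially around $s_*$ and $a_*$. It follows that the event

$$\mathcal E=\{f\in\mathcal F(r),\ s\ge(1-\varepsilon)s_*\}$$

has probability $1-O(e^{-cD})$, for some $c>0$ independent of $D$.

**Step 3: the posterior.** A query at $x+y$ reveals at most the value $G(y/\|y\|)$. We may therefore give the estimator $q$ adaptively chosen values $G(u_1),\dots,G(u_q)$. If the even $\beta_k$ vanish, then $G$ is odd, and one value also answers an antithetic pair.

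Condition on the random seed. Each $u_i$ is a function of the earlier answers. By induction on $i$, the posterior is the Gaussian law obtained by treating the realized $u_i$ as fixed.

Let $M$ and $\Sigma$ be the posterior mean and covariance of $\zeta$. Then $\Sigma\preceq\tau\mathbf I$. Gaussian conditioning is linear least squares, so Eq. (11) gives

$$\operatorname{tr}\Sigma=\min_{w}\Big[D\tau-2\sqrt{\lambda_1\tau}\sum_iw_i^\top u_i+\sum_{i,j}w_i^\top w_jK(u_i^\top u_j)\Big]\ge D\tau-\frac{\lambda_1\tau q}{W_\varepsilon}.$$

Hence $\mathbb E\|M\|^2=D\tau-\mathbb E\operatorname{tr}\Sigma\le\lambda_1\tau q/W_\varepsilon$.

Let $\hat u=\hat g/\|\hat g\|$, with $\hat u=v$ if $\hat g=0$. The posterior expectation of $(g^\top\hat u)^2$ is at most $\|a_*v+M\|^2+\tau$. Since $\mathbb EM=0$ and $\mathbb Ea^2=a_*^2+\tau$,

$$\mathbb E\big[(g^\top\hat u)^2-a^2\big]\le\mathbb E\|M\|^2\le\frac{\lambda_1^2s_*q}{DW_\varepsilon}.\tag{12}$$

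**Step 4: the worst case.** For fixed $f$, let $\Delta_f=\mathbb E_{\rm seed}(g^\top\hat u)^2-a^2$, so that $\Delta_f\ge-a^2$. Applying the Cauchy–Schwarz inequality to $g^\top\hat g=\|\hat g\|\,g^\top\hat u$ in Eq. (3) gives $s\,\Gamma(\hat g,f)\le\Delta_f$.

Let $\Gamma_0$ be the worst-case gain on $\mathcal F(r)$. We may assume $\Gamma_0>0$. By Eq. (12),

$$\Gamma_0(1-\varepsilon)s_*\Pr(\mathcal E)\le\mathbb E[\Delta_f\mathbf 1_{\mathcal E}]\le\frac{\lambda_1^2s_*q}{DW_\varepsilon}+\mathbb E[a^2\mathbf 1_{\mathcal E^c}].$$

By Cauchy–Schwarz, the last term is $O(e^{-cD/2})=o(1/D)$, and it does not depend on the estimator. Letting $D\to\infty$ and then $\varepsilon\to0$ proves the lemma. ∎

Lemmas 1 and 2 give part (b).

For part (c), take $\beta_3=r/3$ and all other $\beta_k=0$. Eq. (13) below, which is proved independently, permits $W=1+r/3$. Now apply Lemma 2 with $q/2$ pairs.

Finally, combining (b) with (a) for designs whose costs approach $V(r)$ gives the formula for $\Gamma^*$. ∎

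### A.4 Proof of Theorem 3

**Lemma 3.** *Every design satisfies, for all $z\ge0$,*

$$m_1\ge1,\qquad m_1+m_2\ge2,\qquad m_1+2zm_2+z^2m_3\ge(1+z)^2,\qquad m_3\ge1.\tag{13}$$

*Proof.* Suppose that each unit vector $u$ is assigned an orthogonal projection $Q(u)$ of a common rank $\nu$, and that $\operatorname{tr}Q(u)Q(u')=\nu S(u^\top u')$ for some function $S$. Put $t_{ij}=u_i^\top u_j$ and

$$\mathbf T=\sum_i(w_iu_i^\top)\otimes Q(u_i).$$

Then

$$\operatorname{tr}\mathbf T=n\nu,\qquad\operatorname{rank}\mathbf T\le n\nu,\qquad\|\mathbf T\|_F^2=\nu\sum_{i,j}w_i^\top w_j\,t_{ij}S(t_{ij}).$$

The absolute trace of a square matrix is at most the sum of its singular values. So $(\operatorname{tr}\mathbf T)^2\le\operatorname{rank}(\mathbf T)\,\|\mathbf T\|_F^2$, which gives

$$\frac1n\sum_{i,j}w_i^\top w_j\,t_{ij}S(t_{ij})\ge1.$$

First let $Q(u)$ project onto the vector $(1,\sqrt z\,u)$. Then $S(t)=(1+zt)^2/(1+z)^2$, which proves the third inequality. The first and fourth follow from $z=0$ and $z\to\infty$.

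For the second, define the symmetric $2^n\times2^n$ matrices

$$E_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_2^{\otimes(n-j)},\qquad j=1,\dots,n.$$

They anticommute, have trace zero and square to $\mathbf I$. For a unit vector $u$ with coordinates $u^{(j)}$, the matrix $Q(u)=\frac12(\mathbf I+\sum_ju^{(j)}E_j)$ is therefore a projection of rank $2^{n-1}$. For this choice $S(t)=(1+t)/2$, which proves $m_1+m_2\ge2$. ∎

**Lower bound on $V$.** We have $U\ge m_1+\beta_2m_2+\beta_3m_3$ whenever $\beta_2,\beta_3\ge0$ and $2\beta_2+3\beta_3=r$.

- For $r\le2$, combine the first two inequalities of Eq. (13) with weights $1-r/2$ and $r/2$. This gives $m_1+\frac r2m_2\ge1+\frac r2$.
- For $2\le r\le7$, put $B=(r-2)/5$. Combine the second inequality and the third at $z=1$, with weights $1-B$ and $B$. This gives $m_1+(1+B)m_2+Bm_3\ge2+2B=(6+2r)/5$.
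- For $r\ge7$, let $z\ge1$ solve $4z+3z^2=r$. The third inequality gives $U\ge(1+z)^2=V_0(r)$.

Thus $V\ge V_0$ everywhere.

**Upper bound on $V$.** Let $0<c\le1$. Take a graph with average degree $d$ whose adjacency matrix $\mathbf A$ has largest eigenvalue at most $1/c$. Then $\mathbf I-c\mathbf A$ is the Gram matrix of unit vectors $u_i$.

With $w_i=u_i$, we get $m_k=1+d(-c)^{k+1}$. Among odd $k\ge3$, the ratio $m_k/k$ is largest at $k=3$, where it is at least $1/3$. For even $k\ge4$ it is at most $1/4$. Therefore

$$U=1+dc^2+r\max\Big\{\frac{1-dc^3}{2},\ \frac{1+dc^4}{3}\Big\}.\tag{14}$$

Disjoint copies of the graph together with isolated vertices approximate every smaller average degree. So $V(r)$ is also at most Eq. (14) for each smaller $d\ge0$.

A single vertex gives $U=1+r/2$. Ten vertices with one edge and $c=1$ have $d=1/5$, and give $U=(6+2r)/5$ for every $r$. This settles $r\le7$ and the last assertion of the theorem.

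For $r=4z+3z^2\ge7$, take $c=1/z$ and $d=d(z):=z^4/(3z+2)$. Both entries of the maximum then equal $(z+1)/(3z+2)$, and

$$U=\frac{(z+1)(z+2)+(4z+3z^2)(z+1)}{3z+2}=(1+z)^2=V_0(r).$$

It remains to find a graph with largest eigenvalue at most $z$ and average degree at least $d(z)$. The path on $\ell$ vertices has largest eigenvalue $2\cos(\pi/(\ell+1))$ and average degree $2-2/\ell$. Since $d(z)$ is increasing, the following table covers $1\le z\le1.94$. Here $\varphi=(1+\sqrt5)/2$, which satisfies $\varphi^4=3\varphi+2$.

| Range of $z$ | $\ell$ | Largest eigenvalue | $d(z)$ at the right endpoint | $2-2/\ell$ |
|---|---|---|---|---|
| $[1,\varphi]$ | 2 | $1$ | $1$ | $1$ |
| $[\varphi,1.83]$ | 4 | $\varphi$ | $<1.498$ | $3/2$ |
| $[1.83,1.89]$ | 6 | $<1.802$ | $<1.664$ | $5/3$ |
| $[1.89,1.919]$ | 8 | $<1.880$ | $<1.749$ | $7/4$ |
| $[1.919,1.935]$ | 10 | $<1.919$ | $<1.797$ | $9/5$ |
| $[1.935,1.94]$ | 11 | $<1.932$ | $<1.812$ | $20/11$ |

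As $z=1.94$ corresponds to $r>19$, we obtain $V=V_0$ on $[7,19]$.

Finally, the triangle has $d=2$ and admits $c=1/2$. Eq. (14) gives $U=(12+3r)/8$. For $r=4z+3z^2$ with $z\ge1$,

$$\frac{12+3r}{8}=(1+z)^2+\frac{(z-2)^2}{8}<\frac98(1+z)^2 .$$

At $z=2$, that is, at $r=20$, this cost equals $V_0(r)$. ∎
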